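\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the error estimate for Bregman regularization]{A short proof of the error estimate\\ for Bregman regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morikuni, Sakakibara, and Takatsu proved a non-asymptotic error estimate for optimal transport problems on finite sets regularized by a Bregman divergence.
We give a short, self-contained proof of their theorem.
It applies the Pythagorean identity to one transport plan, whose excess cost is exactly the suboptimality gap, and needs a single elementary lemma.
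The argument also improves the constant and enlarges the range of the regularization parameter.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
An \emph{optimal transport problem} asks for the cheapest way of moving one probability measure onto another.
On finite sets it is a linear program, and this note concerns the error made when a strictly convex term is added to its objective function.

Write $\mathcal{P}_K$ for the set of probability vectors in $\mathbb{R}^K$.
Throughout, $x\in\mathcal{P}_I$, $y\in\mathcal{P}_J$, and $C=(c^{ij})\in\mathbb{R}^{I\times J}$ are fixed.
The \emph{transport plans} between $x$ and $y$ form the convex polytope
\[
\Pi(x,y):=\Bigl\{\Pi=(\pi_{ij})\in\mathcal{P}_{I\times J}\Bigm|
\sum_{j}\pi_{ij}=x_i\text{ for all }i,\ \sum_{i}\pi_{ij}=y_j\text{ for all }j\Bigr\},
\]
one of whose points is $x\otimes y:=(x_iy_j)$.
The \emph{cost} and the \emph{excess cost} of a plan $\Pi$ are
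\[
\langle C,\Pi\rangle:=\sum_{i,j}c^{ij}\pi_{ij},\qquad
E(\Pi):=\langle C,\Pi\rangle-\min_{\Pi'\in\Pi(x,y)}\langle C,\Pi'\rangle,
\]
and $\Pi$ is \emph{optimal} if $E(\Pi)=0$.
We work under the two hypotheses of Morikuni, Sakakibara, and Takatsu~\cite{MST}, one on the data and one on the function $U$ that generates the regularizer.

\begin{assumption}\label{as:xy}
Some plan in $\Pi(x,y)$ is not optimal.
\end{assumption}

\begin{assumption}\label{as:U}
The function $U$ belongs to $C([0,1])\cap C^1((0,1])\cap C^2((0,1))$, the function $r\mapsto rU''(r)$ is positive and non-decreasing on $(0,1)$, and $U'(r)\to-\infty$ as $r\downarrow0$.
\end{assumption}

\begin{definition}\label{def:D}
For $a\in[0,1]$ and $b\in(0,1]$, put
\[
d_U(a,b):=U(a)-U(b)-(a-b)U'(b)\geq0.
\]
At $b=0$, take the limiting values $d_U(0,0):=0$ and $d_U(a,0):=\infty$ for $a>0$.
The \emph{Bregman divergence} of $z,w\in\mathcal{P}_K$ is $D_U(z,w):=\sum_k d_U(z_k,w_k)$.
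\end{definition}

For $\varepsilon>0$, let $\Pi^U(C,x,y,\varepsilon)$ be the unique solution of
\begin{equation}\label{eq:reg}
\min_{\Pi\in\Pi(x,y)}\bigl(\langle C,\Pi\rangle+\varepsilon D_U(\Pi,x\otimes y)\bigr).
\end{equation}
Its excess cost is estimated through the following quantities, whose dependence on $C,U,x,y$ we suppress.

\begin{definition}\label{def:gap}
Set
\[
\mathfrak{D}:=\sup_{\Pi\in\Pi(x,y)}D_U(\Pi,x\otimes y),\qquad
\Delta:=\min\{E(V)\mid V\text{ is a nonoptimal vertex of }\Pi(x,y)\}.
\]
The number $\Delta$ is the \emph{suboptimality gap}.
\end{definition}

\begin{definition}\label{def:R}
Write $e_U:(-\infty,U'(1)]\to(0,1]$ for the inverse of $U'$.
Define $R\in[1/2,1)$ and $\nu$ by
\[
U'(R)-U'(1-R)=\mathfrak{D},\qquad
\nu:=\sup_{r\in(0,R]}\bigl(U'(1-r)+rU''(r)\bigr).
\]
\end{definition}

The main theorem of \cite{MST} can now be stated.

\begin{theorem}[{\cite[Theorem~1.7]{MST}}]\label{thm:MST}
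Suppose Assumptions~\ref{as:xy} and~\ref{as:U}. Then
\begin{equation}\label{eq:interval}
\left(0,\frac{\Delta R}{\mathfrak{D}}\right]\cap\left(0,\frac{\Delta}{\mathfrak{D}+\nu-U'(1)}\right]
\end{equation}
is a well-defined nonempty interval, and every $\varepsilon$ in it satisfies
\[
E\bigl(\Pi^U(C,x,y,\varepsilon)\bigr)\leq\Delta\cdot e_U\left(-\frac{\Delta}{\varepsilon}+\mathfrak{D}+\nu\right).
\]
\end{theorem}

We prove it in the following stronger form, which involves neither $R$ nor $\nu$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:xy} and~\ref{as:U}. Then every $\varepsilon\in(0,\Delta/\mathfrak{D})$ satisfies
\[
E\bigl(\Pi^U(C,x,y,\varepsilon)\bigr)\leq\Delta\cdot e_U\left(-\frac{\Delta}{\varepsilon}+\mathfrak{D}+U'(1)\right).
\]
\end{theorem}

We first recall earlier work.
For the entropic penalty in linear programming, Cominetti and San Mart\'{\i}n~\cite{CM} established exponential convergence as $\varepsilon\downarrow0$.
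Weed~\cite{Weed} obtained an explicit bound by separating the optimal from the nonoptimal vertices in a convex decomposition of the regularized solution, and then estimating the entropy of a mixture.
Morikuni et al.~\cite{MST} extended this scheme to every $U$ satisfying Assumption~\ref{as:U}; theirs is the only earlier proof of Theorem~\ref{thm:MST} that we know.
For the entropic penalty, M\"uller, \c{C}ayc\i, and Mont\'ufar~\cite[Corollary~3.3]{MCM} used the Fisher--Rao gradient flow to obtain an exponent that can be better than Weed's, a refinement that we do not pursue.
For the quadratic penalty, which violates Assumption~\ref{as:U}, Gonz\'alez-Sanz and Nutz~\cite[Theorem~2.5]{GN} determined when the error vanishes, by testing the first-order optimality condition against nonoptimal vertices.

Our proof rests on the following observation.
If the regularized solution $P$ has excess cost $r\Delta$ with $0<r<1$, then $P=(1-r)Z+rQ$ for an optimal plan $Z$ and a plan $Q$ of excess cost exactly $\Delta$.
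The Pythagorean identity bounds $D_U(Q,P)$ from below, and the entrywise inequality $rQ\leq P$ bounds it from above:
\[
\frac{\Delta}{\varepsilon}-\mathfrak{D}\leq D_U(Q,P)\leq U'(1)-U'(r).
\]
Solving for $r$ gives Theorem~\ref{thm:main}.

Several ingredients are borrowed.
The grouping of the vertices, the bound on the weight of the nonoptimal ones, and the a priori bound~\eqref{eq:apriori} appear in \cite{Weed} and \cite{MST}.
The Pythagorean relation goes back to Bregman~\cite{Bregman} and Csisz\'ar~\cite{Csiszar}, and its quadratic version is used in the proof of \cite[Lemma~2.2]{GN}.
The scaling inequality~\eqref{eq:scaling} is observed, for a different purpose, in \cite[Subsection~4.3]{MST}, and the convexity behind it is one step of \cite[Appendix~C]{MST}.
All of these are proved below.
What we add is the choice of $Q$ and the upper bound on $D_U(Q,P)$ for general $U$.

Section~\ref{sec:prelim} checks that the definitions make sense and that Theorem~\ref{thm:main} contains Theorem~\ref{thm:MST}.
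Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the lemma it uses in Appendix~\ref{app:lemma}.
Section~\ref{sec:examples} compares the two estimates and the two proofs, and Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}\label{sec:prelim}
From here on, Assumptions~\ref{as:xy} and~\ref{as:U} are in force.

\subsection{On the regularized problem and Definition~\ref{def:gap}}
Every plan satisfies $\pi_{ij}\leq\min\{x_i,y_j\}$, so an entry with $x_iy_j=0$ contributes $d_U(0,0)=0$ to $D_U(\Pi,x\otimes y)$.
Hence there is a real-valued affine function $A$ such that
\begin{equation}\label{eq:affine}
D_U(\Pi,x\otimes y)=\sum_{i,j}U(\pi_{ij})+A(\Pi)\quad\text{for }\Pi\in\Pi(x,y).
\end{equation}
The right-hand side is continuous and strictly convex.
Thus \eqref{eq:reg} has exactly one solution, and $\mathfrak{D}<\infty$.
By Assumption~\ref{as:xy}, the polytope has a point other than $x\otimes y$ and has a nonoptimal vertex.
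Therefore $\mathfrak{D},\Delta\in(0,\infty)$.

\subsection{On Definition~\ref{def:R} and Theorem~\ref{thm:MST}}
The derivative $U'$ is a continuous increasing bijection from $(0,1]$ onto $(-\infty,U'(1)]$, so $e_U$ exists and is increasing.
Likewise, $r\mapsto U'(r)-U'(1-r)$ is a bijection from $[1/2,1)$ onto $[0,\infty)$, which determines $R$.
Moreover,
\[
U'(1)\leq\nu\leq U'(1)+RU''(R)<\infty,
\]
where the first inequality follows from $U''>0$ by letting $r\downarrow0$, and the second from the monotonicity of $U'$ and of $rU''(r)$.
So the interval~\eqref{eq:interval} is well-defined and nonempty.
If $\varepsilon$ belongs to it, then $\varepsilon<\Delta/\mathfrak{D}$ because $R<1$, and
\[
-\frac{\Delta}{\varepsilon}+\mathfrak{D}+U'(1)\leq-\frac{\Delta}{\varepsilon}+\mathfrak{D}+\nu\leq U'(1).
\]
Since $e_U$ is increasing, Theorem~\ref{thm:main} implies Theorem~\ref{thm:MST}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
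It is a familiar fact that the Kullback--Leibler divergence is at most $\log(1/r)$ when the likelihood ratio is at most $1/r$.
Our lemma, proved in Appendix~\ref{app:lemma}, extends this fact to $D_U$.

\begin{lemma}\label{lem:domination}
Let $z,w\in\mathcal{P}_K$ and $r\in(0,1]$. If $rz_k\leq w_k$ for all $k$, then
\[
D_U(z,w)\leq U'(1)-U'(r).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The plan $P=(p_{ij}):=\Pi^U(C,x,y,\varepsilon)$ minimizes
\[
\Phi(\Pi):=\frac{E(\Pi)}{\varepsilon}+D_U(\Pi,x\otimes y)
\]
over $\Pi(x,y)$.
Put $r:=E(P)/\Delta$. We may assume $r>0$, as otherwise there is nothing to prove.
Comparing $P$ with any optimal plan gives
\begin{equation}\label{eq:apriori}
\frac{r\Delta}{\varepsilon}\leq\Phi(P)\leq\mathfrak{D},
\end{equation}
so $r<1$ by the hypothesis on $\varepsilon$.

Write $P=\sum_V t_VV$ as a convex combination of vertices, and let $t$ be the total weight of the nonoptimal ones.
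Each of these has excess cost at least $\Delta$, so $t\leq r$.
Therefore
\[
Z:=\frac{1}{1-t}\sum_{E(V)=0}t_VV,\qquad
Q=(q_{ij}):=\frac1r\Bigl((r-t)Z+\sum_{E(V)>0}t_VV\Bigr)
\]
are transport plans, and $P=(1-r)Z+rQ$.
In particular, $rq_{ij}\leq p_{ij}$ for all $i,j$.
Since $E$ is affine and $E(Z)=0$, we also have $E(Q)=\Delta$.

The function $\varphi(s):=\Phi(P+s(Q-P))$ is defined for $-r/(1-r)\leq s\leq1$ and has its minimum at the interior point $s=0$.
It is differentiable there by \eqref{eq:affine}, because an entry with $p_{ij}=0$ has $q_{ij}=0$ and does not vary with $s$.
Thus $\varphi'(0)=0$.
The affine part of $\Phi$ cancels in $\varphi(1)-\varphi(0)-\varphi'(0)$, and we obtain the Pythagorean identity
\[
\Phi(Q)-\Phi(P)=\varphi(1)-\varphi(0)-\varphi'(0)=\sum_{p_{ij}>0}d_U(q_{ij},p_{ij})=D_U(Q,P).
\]
Together with \eqref{eq:apriori} and Lemma~\ref{lem:domination}, it yields
\[
\frac{\Delta}{\varepsilon}\leq\Phi(Q)=\Phi(P)+D_U(Q,P)\leq\mathfrak{D}+U'(1)-U'(r).
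\]
Hence $U'(r)\leq-\Delta/\varepsilon+\mathfrak{D}+U'(1)<U'(1)$, and applying $e_U$ finishes the proof.
\end{proof}

\section{Examples and comparison}\label{sec:examples}
Nothing in this section is needed for the proof.

\subsection{Model case}\label{sub:model}
For $U(r)=r\log r$, the divergence $D_U$ is the Kullback--Leibler divergence, and $e_U(\tau)=e^{\tau-1}$, $U'(1)=1$, $\nu=2$.
Theorem~\ref{thm:main} reads
\[
E\bigl(\Pi^U(C,x,y,\varepsilon)\bigr)\leq\Delta\exp\left(-\frac{\Delta}{\varepsilon}+\mathfrak{D}\right).
\]
This is smaller by a factor of $e$ than the bound of Theorem~\ref{thm:MST}, which here is the bound of Weed~\cite{Weed} specialized to transport problems.

For instance, take $x=y=(1/2,1/2)$, $c^{11}=c^{22}=0$, and $c^{12}=c^{21}=1$.
A plan is determined by its off-diagonal mass $r\in[0,1]$.
Its cost is $r$, and its divergence from $x\otimes y$ is $\log2+r\log r+(1-r)\log(1-r)$.
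So $\Delta=1$, $\mathfrak{D}=\log2$, and the error equals $(1+e^{1/\varepsilon})^{-1}$.
Our bound is $2e^{-1/\varepsilon}$, which is asymptotically twice the error as $\varepsilon\downarrow0$.

\subsection{Decay faster than exponential}
For $\alpha\in(0,1]$, the function $U_\alpha$ of \cite[Subsection~5.3]{MST} satisfies Assumption~\ref{as:U} and has derivative $U_\alpha'(r)=1-(-\log r)^\alpha/\Gamma(\alpha+1)$.
For this function, Theorem~\ref{thm:main} gives
\[
E\bigl(\Pi^{U_\alpha}(C,x,y,\varepsilon)\bigr)\leq
\Delta\exp\left(-\left[\Gamma(\alpha+1)\left(\frac{\Delta}{\varepsilon}-\mathfrak{D}\right)\right]^{1/\alpha}\right)
\quad\text{for }0<\varepsilon<\frac{\Delta}{\mathfrak{D}}.
\]
One no longer has to solve for $R$ or evaluate $\nu$.

\subsection{The two proofs}
The proof in \cite{MST} compares $P$ with an optimal plan.
Under the normalization $U(0)=U(1)=0$, it relies on three estimates \cite[Lemmas~3.2 and~3.3]{MST}.
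The first is the mixture inequality
\[
U((1-t)a+tb)\geq(1-t)U(a)+tU(b)+aU(1-t)+bU(t),
\]
obtained by a case analysis of the extrema of a function of three variables.
The second is the monotonicity of $s\mapsto\mathfrak{D}s-U(s)-U(1-s)$ on $[0,R]$, which allows the weight $t$ to be replaced by the relative error $r$ and is the origin of $R$.
The third bounds $-U(r)-U(1-r)$ in terms of $U'(r)$ and is the origin of $\nu$.

In Section~\ref{sec:proof}, the second estimate is unnecessary because $Q$ carries the weight $r$ from the start.
The third is unnecessary because the bound on $D_U(Q,P)$ is already expressed through $U'(r)$.
The first is replaced by Lemma~\ref{lem:domination}, whose proof requires only the sign of one second derivative and convexity.
We also do not need to know that $P$ is nonoptimal or lies in the relative interior of $\Pi(x,y)$.

\section{Concluding remarks}\label{sec:conclusion}
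We have derived the error estimate of \cite{MST}, with $U'(1)$ in place of $\nu$ and for all $\varepsilon<\Delta/\mathfrak{D}$, from stationarity along one segment and one inequality for Bregman divergences.
We do not know whether the new constant is the best possible for transport problems.
In the Kullback--Leibler case, the example in Subsection~\ref{sub:model} shows that no uniform factor larger than $2$ can be gained.

\appendix
\section{Proof of Lemma~\ref{lem:domination}}\label{app:lemma}
For $\lambda\in(0,1]$, the function $W(s):=\lambda U(s)-U(\lambda s)$ is convex on $[0,1]$, since it is continuous and
\[
W''(s)=\frac{\lambda}{s}\bigl(sU''(s)-\lambda sU''(\lambda s)\bigr)\geq0\quad\text{for }s\in(0,1).
\]
The tangent line inequality $W(a)-W(b)-(a-b)W'(b)\geq0$ says precisely that
\begin{equation}\label{eq:scaling}
d_U(\lambda a,\lambda b)\leq\lambda d_U(a,b)\quad\text{for }a\in[0,1],\ b\in(0,1].
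\end{equation}
(In particular, $d_U(0,\lambda)\leq\lambda d_U(0,1)\to0$ as $\lambda\downarrow0$, in agreement with Definition~\ref{def:D}.)

Adding a linear function to $U$ changes neither side of the inequality in the lemma, so we may assume $U(0)=U(1)$.
Then $d_U(0,1)=U'(1)$ and $d_U(1,s)=d_U(0,s)-U'(s)$ for $s\in(0,1]$.
We claim that
\begin{equation}\label{eq:pointwise}
d_U(a,b)\leq bU'(1)-aU'(r)\quad\text{for }a,b\in[0,1]\text{ with }ra\leq b.
\end{equation}
If $b=0$, then $a=0$ and both sides vanish, so let $b>0$.
If $a\leq b$, then the convexity of $d_U(\cdot,b)$, which vanishes at $b$, and \eqref{eq:scaling} give
\[
d_U(a,b)\leq\Bigl(1-\frac ab\Bigr)d_U(0,b)\leq(b-a)U'(1)\leq bU'(1)-aU'(r).
\]
If $a>b$, then $s:=b/a\in[r,1)$, and two applications of \eqref{eq:scaling} give
\[
d_U(a,b)\leq a\,d_U(1,s)=a\,d_U(0,s)-aU'(s)\leq bU'(1)-aU'(r).
\]
This proves \eqref{eq:pointwise}.
The lemma follows by taking $(a,b)=(z_k,w_k)$ and summing over $k$.
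\qed

\end{document}
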